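# The Exact Approximation Threshold for Gaussian Smoothing of Well-Conditioned Constraints in Linear Real Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous local search for satisfiability modulo linear real arithmetic replaces each constraint by the probability that it holds under Gaussian noise. FourierSMT evaluates this probability by one pass over an extended binary decision diagram (xBDD). The pass treats the atoms as independent, so in general it is not exact. We determine how far a polynomial-time algorithm can correct it, in relative error, when the eigenvalues of the atoms' correlation matrix lie in a fixed interval $[\mu,\lambda]$ with $0<\mu<1<\lambda$.

Running the same pass with two other explicit edge weights gives a lower and an upper bound on the true probability. Suppose that $(\lambda-\mu)/(1-\mu)$ is an integer, as it is for every interval $[1-\epsilon,1+\epsilon]$. Then, at every noise level, it is NP-hard to tell at which of the two bounds the probability lies, up to an arbitrarily small loss per atom. For every interval, and hyperplanes within a bounded number of standard deviations of the current point, we characterize the optimal exponent of the approximation factor. One pass attains it. It is also NP-hard to find a direction within any fixed acute angle of the true gradient, even when the normals are nearly orthogonal and each real variable occurs in at most two atoms.

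## Introduction

Satisfiability modulo theories (SMT) over linear real arithmetic asks whether a Boolean combination of propositional variables and linear inequalities, called atoms, can be made true. Continuous local search approaches such problems through a differentiable objective. In the Boolean case, this objective is the expected weight of satisfied constraints under independent rounding [2]. It can be evaluated exactly by message passing on binary decision diagrams [3].

Cen, Ebler and Fong [1] extend this approach to real variables in FourierSMT. They add Gaussian noise to the real variables, give each atom its probability of being true, and compute the circuit-output probability (COP) of an xBDD. Their Theorems 4–6 identify this COP and its gradient with the Gaussian expectation and its gradient. However, the proof of their Theorem 4 moves an integral inside a product, which assumes that the atoms are independent. For $(y_1\ge y_2)\wedge(y_2\ge y_3)$ at the origin, the true probability is $1/6$ and the pass returns $1/4$. The solver remains sound, because it checks its final assignment. The example does raise the question of how closely an efficient algorithm can approach the intended objective.

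Earlier results do not settle this question. Exact evaluation is #P-hard already for conjunctions of comparisons [4], and exact weighted model integration is hard under strong structural restrictions [5]. A single conjunction nevertheless has a randomized approximation scheme [6]. Recent lower bounds for deterministic smoothing concern black-box functions [7]. The closest hardness result under a spectral promise is that of Galanis, Kalavasis and Kandiros [8]. It rules out approximating Ising partition functions within $2^{cN}$ for some unspecified $c>0$.

In this work, we find the exact constant in the exponent for xBDDs whose atoms have a correlation matrix with spectrum in a fixed interval bounded away from zero. An optimal algorithm is the pass of [1] with different edge weights. It uses only the individual atom probabilities and the two spectral bounds. Unless P = NP, reading the actual correlations does not improve the worst-case exponent. This is a form of approximation resistance in the sense of Håstad [13].

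The algorithmic half applies Gaussian inequalities of Chen, Dafnis and Paouris [9] and of Nakamura and Tsuji [10], the latter through a centring argument also used by Bakshi [11]. Our main contribution is the matching hardness. We construct one correlation matrix that nearly attains both extremes, on different subsets of its atoms. A Label Cover instance then determines which subsets a path of the diagram can select. Label Cover was used earlier to obtain tight constants for geometric problems, for example in [14].

## Results

### Smoothed Constraints

A constraint $c$ is a Boolean function of propositional variables $x_j$ and atoms $\alpha_i:\ q_i\cdot y\ge q_{i,0}$. It is given as an xBDD, which is an ordered binary decision diagram that treats atoms as variables. Its *depth* $N\ge1$ is the largest number of atoms on a path.

An *instance* consists of $c$, a relaxed point $(a,b)$ and a noise level $\sigma>0$. Independently, each $x_j$ is true with probability $(1-a_j)/2$, and $y\sim\mathcal N(b,\sigma^2I)$. We write $P$ for the probability that $c$ holds. The expectation sought in [1] is $1-2P$.

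Atom $\alpha_i$ holds exactly when $Z_i\ge t_i$, where $Z\sim\mathcal N(0,\Sigma)$ and

$$
t_i=\frac{q_{i,0}-q_i\cdot b}{\sigma|q_i|},\qquad \Sigma_{ij}=\frac{q_i\cdot q_j}{|q_i||q_j|}.
$$

Thus the *threshold* $t_i$ is a signed distance measured in standard deviations. Throughout, we fix rationals $0<\mu<1<\lambda$ and put

$$
\epsilon=1-\mu,\qquad r=\frac{\lambda-\mu}{1-\mu}.
$$

A correlation matrix is *admissible* if its eigenvalues lie in $[\mu,\lambda]$, and an instance is admissible if $\Sigma$ is. For $r=2$, this is the condition $\|\Sigma-I\|\le\epsilon$.

For a positive function $f$, let $\mathrm{COP}[f]$ be the output of the forward pass when the true and false edges of $\alpha_i$ have weights $f(t_i)$ and $f(-t_i)$ (see Methods). Write $\Phi$ and $\varphi$ for the standard normal distribution function and density. FourierSMT computes $\mathrm{COP}[p]$, where $p(t)=\Phi(-t)$.

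### Corrected Edge Weights

With $G$ a standard normal variable, define

$$
\ell(t)=\min_{x\in\mathbb R}\ e^{x^2/(2\epsilon)}\,\Phi(-t-x),\qquad
h(t)=\left(\mathbb E\,\Phi\!\left(\frac{\sqrt\epsilon\,G-t}{\sqrt\mu}\right)^{\!r}\right)^{1/r}. \tag{1}
$$

Taking $x=0$ in the first formula and using Jensen's inequality in the second gives $\ell\le p\le h$. Both inequalities are strict.

**Theorem 1 (Enclosure).** *Every admissible instance satisfies*

$$
\mathrm{COP}[\ell]\ \le\ P\ \le\ \mathrm{COP}[h].
$$

Supplementary Note 2 contains the proof. Each bound takes a number of arithmetic operations linear in the size of the diagram.

For $r=2$, the value $h(t)^2$ is the probability that two standard normals with correlation $\epsilon$ both exceed $t$. In the example of the Introduction we may take $\epsilon=1/2$, and the enclosure reads $0.154\ldots\le 1/6\le 1/3$.

### Optimality of the Enclosure

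The two bounds can be exponentially far apart. The next theorem shows that an efficient algorithm cannot even tell one end from the other.

**Theorem 2 (Optimality).** *Let $r\ge2$ be an integer, let $t$ be rational, and let $\eta>0$ be sufficiently small. Among admissible instances with every threshold equal to $t$, it is NP-hard to distinguish*

$$
P\ge e^{-\eta N}\,\mathrm{COP}[h]\qquad\text{from}\qquad P\le e^{\eta N}\,\mathrm{COP}[\ell].
$$

*This holds for xBDDs of bounded width, with $\Sigma$ block diagonal and its blocks of bounded size. The bounds depend only on $\mu,\lambda,t,\eta$. If $r=2$ and $\epsilon\le1/18$, one may also require that each real variable occurs in at most two atoms.*

Supplementary Notes 3–5 contain the proof. The last statement is best possible: if each real variable occurs in only one atom, then $\Sigma=I$ and $P=\mathrm{COP}[p]$.

The construction exploits a difference between the two extremes. The upper bound is attained by small independent blocks of positively correlated atoms. The lower bound is approached by many atoms with very weak negative correlations, which require only a perturbation of bounded rank. We spread each small block over several large groups and then add the perturbation. The groups taken together behave like the upper extreme, while any small fraction of them behaves like the lower extreme.

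### The Approximation Threshold

The construction works with any admissible matrix as the small block, so it also covers non-integer $r$. For an $s\times s$ correlation matrix $R$ and $\tau\in\mathbb R^s$, write

$$
\mathcal O_R(\tau)=\Pr_{Z\sim\mathcal N(0,R)}[Z_k\ge\tau_k\text{ for all }k].
$$

For $T\ge0$, define

$$
\omega^*(T)=\sup\ \frac1s\ln\frac{\mathcal O_R(\tau)}{\prod_k\ell(\tau_k)}, \tag{2}
$$

where the supremum runs over all $s\ge1$, all admissible $R$ and all $\tau\in[-T,T]^s$.

**Theorem 3 (Threshold).** *Fix $T\ge0$ and consider admissible instances with $|t_i|\le T$ for all $i$. Approximating $P$ within a factor $e^{\omega N}$ is possible in polynomial time if $\omega>\omega^*(T)$, and is NP-hard if $0<\omega<\omega^*(T)$. Moreover,*

$$
\omega^*(T)\le\ln\frac{h(T)}{\ell(T)},
$$

*with equality whenever $r$ is an integer.*

For example, take $\|\Sigma-I\|\le1/2$ and $T=0$. The best possible factor is about $1.469^N$.

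For $r=2$ and fixed $t$, expanding Eq. (1) shows that $\ln(h/p)$ and $\ln(p/\ell)$ both equal

$$
\frac\epsilon2\left(\frac{\varphi(t)}{\Phi(-t)}\right)^2+O(\epsilon^2).
$$

To first order, therefore, the uncorrected weights of [1] lie at the centre of the optimal interval. They are also optimal in a logarithmic sense, which is the natural one as annealing drives $\sigma$ to zero.

**Corollary 1 (Condition number).** *For an admissible instance with $P>0$, let $\mathcal L=\ln(2^N/P)$ and $\hat{\mathcal L}=\ln(2^N/\mathrm{COP}[p])$. Then*

$$
\hat{\mathcal L}/\lambda\le\mathcal L\le\hat{\mathcal L}/\mu .
$$

*On admissible instances with unrestricted thresholds, approximating $\mathcal L$ within any fixed factor smaller than $\lambda/\mu$ is NP-hard.*

A local search method might need only the direction of the gradient. That direction is hard to find as well.

**Corollary 2 (Gradient).** *Fix $\epsilon,\eta\in(0,1)$. Given an instance with $\nabla_bP\ne0$, it is NP-hard to find a nonzero vector whose angle with $\nabla_bP$ is at most $\pi/2-\eta$. This holds when $\|\Sigma-I\|\le\epsilon$, every threshold is zero, the width is bounded, and each real variable occurs in at most two atoms.*

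Theorem 3 and both corollaries are proved in Supplementary Note 5.

## Discussion

For admissible instances, the expectation identity of FourierSMT can be replaced by two inequalities that use the same message passing. Unless P = NP, the approximation exponent obtained from one pass cannot be improved. The same holds for randomized algorithms unless NP = RP. The obstruction does not come from high-dimensional integration, since every Gaussian integral in the hard instances factors into integrals of bounded dimension. It comes from the sum over paths.

The results concern relative error. The hard instances have exponentially small $P$, and ordinary sampling estimates $P$ to any inverse-polynomial additive error. The hard constraints are guarded conjunctions, so the theorems give no lower bound for the symmetric constraints benchmarked in [1]. Nor do they address the empirical running time of the solver.

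A positive lower spectral bound is necessary. As $\mu\to0$, Eq. (1) gives $\ell(0)\to0$, so $\omega^*(T)\to\infty$. A closed form for Eq. (2) at non-integer $r$ remains open.

## Methods

### Forward Pass

Give the true and false edges of $x_j$ the weights $(1-a_j)/2$ and $(1+a_j)/2$. Give those of $\alpha_i$ the weights $f(t_i)$ and $f(-t_i)$. Place mass $1$ at the root. In topological order, send the mass of each node along both outgoing edges, multiplied by their weights. Then $\mathrm{COP}[f]$ is the mass that reaches the true terminal.

### Model of Computation

All inputs are rational. To approximate a quantity $X$ within a factor $F$ is to output $\tilde X$ with $\tilde X\le X\le F\tilde X$.

### Label Cover

We use the following consequence of the PCP theorem [15] and parallel repetition [16], in the regular form obtained from [17]. Left labels are duplicated to make their number a power of two.

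*For every $\zeta>0$ there are integers $D,d,L$ and a polynomial-time map with the following properties. It sends a 3SAT formula to a bipartite graph $(U,W,E)$ without isolated vertices, in which every $w\in W$ has degree $D$, together with maps $\pi_e:\{0,1\}^d\to[L]$ for $e\in E$. Labels $x_u\in\{0,1\}^d$ and $z_w\in[L]$ satisfy the edge $e=(u,w)$ if $\pi_e(x_u)=z_w$. If the formula is satisfiable, some labelling satisfies all edges. Otherwise, every labelling satisfies at most $\zeta|E|$ edges.*

## Supplementary Note 1: Orthant Probabilities

This note estimates the probability of a single conjunction. The lower estimate is used for Theorem 1, and the upper estimate for the reduction. We first state the two Gaussian results that we take from the literature.

**Fact 1 ([9, Theorem 1]).** *Let $Y$ be a centred Gaussian vector with unit variances and covariance $R$. Let $f_k\ge0$ be measurable and let $\nu>0$. If $R\preceq\nu I$, then*

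$$
\mathbb E\prod_kf_k(Y_k)\le\prod_k\big(\mathbb Ef_k(Y_k)^\nu\big)^{1/\nu}.
$$

*If $R\succeq\nu I$, the reverse inequality holds.*

**Fact 2 ([10, Theorem 2.4], for coordinate projections).** *Let $M$ be a real symmetric matrix. Consider probability densities $\rho_k$ on $\mathbb R$ that have mean zero and for which $\rho_k/\varphi$ is log-concave. The infimum of $\int e^{z^\top Mz}\prod_k\rho_k(z_k)\,dz$ over these densities equals its infimum over centred normal densities with variances in $(0,1]$.*

**Lemma 1 (Centred products; see also [11, Lemma 4.2]).** *Let $R$ be a nonsingular correlation matrix and let $Z\sim\mathcal N(0,R)$. If each $f_k$ is log-concave, with $0<\int f_k\varphi<\infty$ and $\int zf_k(z)\varphi(z)\,dz=0$, then*

$$
\mathbb E\prod_kf_k(Z_k)\ge\prod_k\int f_k\varphi .
$$

*Proof.* Put $\rho_k=f_k\varphi/\int f_k\varphi$ and $M=\frac12(I-R^{-1})$. The ratio of the two sides is $(\det R)^{-1/2}\int e^{z^\top Mz}\prod_k\rho_k$.

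For normal densities with diagonal covariance matrix $C$, this integral equals $\det(I-C+CR^{-1})^{-1/2}$. The determinant is affine in each diagonal entry of $C$, so its maximum over entries in $[0,1]$ occurs at the indicator of some set $S$. There it equals

$$
\det (R^{-1})_{SS}=\frac{\det R_{S^cS^c}}{\det R}\le\frac1{\det R},
$$

by Jacobi's identity and Hadamard's inequality. Fact 2 shows that the ratio is at least $1$. ∎

Let $\psi(x)=\varphi(x)/\Phi(-x)=\mathbb E[G\mid G\ge x]$. This function is an increasing bijection from $\mathbb R$ to $(0,\infty)$, and $\psi'(x)=1-\mathrm{Var}(G\mid G\ge x)\in(0,1)$. For $v>0$, define

$$
H(v)=\max_x\big[vx+\ln\Phi(-x)\big]-\frac{v^2}2=\max_y\ \ln\int_0^\infty e^{-vz}\varphi(z-y)\,dz. \tag{3}
$$

The two expressions agree under $y=v-x$, and the maximum is attained at $x=\psi^{-1}(v)$. Hence $H'(v)=\psi^{-1}(v)-v$. It follows that $H$ is convex and has slope $-\infty$ at $0$, where it extends continuously. For nonsingular $R$, the function

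$$
\mathcal F(v)=\tfrac12v^\top Rv-v\cdot\tau+\sum_kH(v_k)
$$

is therefore strongly convex and attains its minimum inside $(0,\infty)^s$.

The lower bound in the next lemma is the centring argument used in [11], with arbitrary thresholds. The upper bound combines exponential tilting with sequential conditioning, as in [12].

**Lemma 2 (Two-sided estimate).** *For every nonsingular correlation matrix $R$ and every $\tau$,*

$$
e^{\min\mathcal F}\le\mathcal O_R(\tau)\le(\det R)^{-1/2}\,e^{\min\mathcal F}.
$$

*Proof.* Let $v$ minimize $\mathcal F$. Put $y=Rv-\tau$ and $f_k(z)=e^{-v_k(z+y_k)}\mathbf 1[z+y_k\ge0]$. Shifting the Gaussian by $Rv$ gives

$$
\mathcal O_R(\tau)=e^{\frac12v^\top Rv-v\cdot\tau}\ \mathbb E\prod_kf_k(Z_k). \tag{4}
$$

Given $Z_1,\dots,Z_{k-1}$, the variable $Z_k$ is normal with a deterministic variance $\nu_k\le1$, and $\prod_k\nu_k=\det R$. Its conditional density is at most $\nu_k^{-1/2}$ times a translate of $\varphi$. By Eq. (3), the conditional expectation of $f_k(Z_k)$ is at most $\nu_k^{-1/2}e^{H(v_k)}$. Integrating the coordinates in reverse order proves the upper bound.

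For the lower bound, stationarity of $\mathcal F$ gives $y_k=v_k-x_k$, where $x_k=\psi^{-1}(v_k)$. Thus $\int f_k\varphi=e^{H(v_k)}$. Moreover, $f_k\varphi$ is proportional to $\varphi(z+v_k)\mathbf 1[z+v_k\ge x_k]$, which has mean $\psi(x_k)-v_k=0$. Now apply Lemma 1 to Eq. (4). ∎

We also need a second expression for $\ell$:

$$
\ln\ell(t)=\min_{v>0}\Big[\frac\mu2v^2-vt+H(v)\Big]. \tag{5}
$$

The minimizer on the right satisfies $v=\psi(t+\epsilon v)$, and the minimum is $\epsilon v^2/2+\ln\Phi(-t-\epsilon v)$. The same equation says that $x=\epsilon v$ is a stationary point of $x^2/(2\epsilon)+\ln\Phi(-t-x)$. This function is convex because $\psi'<1<1/\epsilon$, which proves Eq. (5).

## Supplementary Note 2: Enclosure

This note proves Theorem 1 by bounding the probability of each path.

**Lemma 3 (One conjunction).** *If $R$ is admissible, then $\prod_k\ell(\tau_k)\le\mathcal O_R(\tau)\le\prod_kh(\tau_k)$.*

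*Proof.* Since $v^\top Rv\ge\mu|v|^2$, Eq. (5) gives $\min\mathcal F\ge\sum_k\ln\ell(\tau_k)$. Lemma 2 then gives the lower bound.

For the upper bound, write $Z=\sqrt\mu\,X+\sqrt\epsilon\,Y$, where $X$ is a standard Gaussian vector and $Y$ is an independent one with covariance $(R-\mu I)/\epsilon$. This covariance has unit diagonal and is at most $rI$. Conditioning on $Y$ gives

$$
\mathcal O_R(\tau)=\mathbb E\prod_k\Phi\!\left(\frac{\sqrt\epsilon\,Y_k-\tau_k}{\sqrt\mu}\right). \tag{6}
$$

Apply Fact 1 with $\nu=r$. ∎

*Proof of Theorem 1.* For a path $\gamma$ to the true terminal, let $w_\gamma$ be the product of its propositional edge weights. A false atom edge requires $-Z_i>-t_i$. The atom conditions on $\gamma$ therefore form an orthant event, up to a null set. Its thresholds $\tau_\gamma$ have entries $\pm t_i$. Its correlation matrix $R_\gamma$ is a principal submatrix of $\Sigma$ conjugated by a diagonal sign matrix, so it is admissible. Distinct paths are disjoint events, and hence

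$$
P=\sum_\gamma w_\gamma\,\mathcal O_{R_\gamma}(\tau_\gamma),\qquad
\mathrm{COP}[f]=\sum_\gamma w_\gamma\prod_kf(\tau_{\gamma,k}). \tag{7}
$$

Apply Lemma 3 to each term. ∎

## Supplementary Note 3: A Cluster with Both Extremes

This note constructs the correlation matrix used in the reduction. Fix an $s\times s$ rational correlation matrix $R$ with spectrum in the open interval $(\mu,\lambda)$, and fix $\tau\in\mathbb Q^s$. Put

$$
A=\frac1s\ln\mathcal O_R(\tau),\qquad B=\frac1s\sum_k\ln\ell(\tau_k). \tag{8}
$$

Choose a rational $\theta>0$ with $R\succeq(\mu+\theta)I$, an integer $D\ge1$, and a multiple $n$ of $D^s$. In this note, $O(\cdot)$ refers to $n\to\infty$ with all other parameters fixed.

A *cluster* consists of $n$ blocks of $s$ atoms. The $k$-th atom of a block has *type* $k$ and threshold $\tau_k$. Colour the atoms of each block by a vector in $[D]^s$, using every vector equally often. There are then $n/D$ atoms of each type and colour.

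Let $\Pi_0$ be the orthogonal projection that averages over atoms of the same type. Let $\Pi_1$ average over atoms of the same type and colour. Then $\Pi=\Pi_1-\Pi_0$ is an orthogonal projection of rank $s(D-1)$.

Let $S_0$ be block diagonal with $n$ copies of $R$, and put $K=S_0-(\mu+\theta)I\succeq0$. The correlation matrix of the cluster is

$$
S=(\mu+\theta)I+(I-\Pi)K(I-\Pi)+\Theta, \tag{9}
$$

where the diagonal matrix $\Theta$ is chosen to make every diagonal entry of $S$ equal to $1$.

For $J\subseteq[D]$, let $P_J$ be the probability, under covariance $S$, that all atoms with colours in $J$ hold. There are $N_J=sn|J|/D$ such atoms.

**Lemma 4 (Cluster).** *For all sufficiently large $n$, the matrix $S$ is rational and admissible, and*

$$
\ln P_{[D]}\ge snA-O(1), \tag{10}
$$

$$
\ln P_J\le N_J\Big(B+C\theta+C\frac{|J|}D\Big)+O(1)\qquad\text{for all }J\subseteq[D]. \tag{11}
$$

*The constant $C$ depends only on $\mu,\lambda,s,\tau$.*

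*Proof.* **Spectrum.** All matrices in Eq. (9) are rational. Write $S=S_0+\Gamma+\Theta$, where

$$
\Gamma=-\Pi K(I-\Pi)-K\Pi .
$$

The entries of $\Pi$ are $O(1/n)$, and the absolute row sums of $\Pi$ and $K$ are bounded. Hence the entries of $\Gamma$ are $O(1/n)$, and so $\|\Theta\|=O(1/n)$.

The sum of the first two terms of Eq. (9) has spectrum in $[\mu+\theta,\lambda_{\max}(R)]$. Thus $S$ is admissible for large $n$. Also, $\Gamma$ has rank at most $2sD$ and bounded operator norm. Writing $\|\cdot\|_*$ for the trace norm, we obtain

$$
\|S-S_0\|_*=O(1). \tag{12}
$$

**All colours.** Under $\mathcal N(0,S_0)$, all atoms hold with probability $e^{snA}$. Let $Z$ have this distribution conditioned on that event. The blocks of $Z$ are independent and identically distributed. Its covariance therefore has bounded operator norm, and its mean $\bar z$ is constant on each type, with $|\bar z|^2=O(n)$.

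Jensen's inequality, applied to the ratio of the two Gaussian densities, gives

$$
\ln P_{[D]}\ge snA+\frac12\ln\frac{\det S_0}{\det S}+\frac12\operatorname{tr}\big(M\operatorname{Cov}Z\big)+\frac12\bar z^\top M\bar z,
$$

where

$$
M=S_0^{-1}-S^{-1}=S^{-1}(\Gamma+\Theta)S_0^{-1}.
$$

Both $S$ and $S_0$ are at least $\mu I$. By Eq. (12), the determinant term and the trace term are $O(1)$.

The space of vectors constant on each type is preserved by $S_0^{-1}$ and $K$, and is annihilated by $\Pi$. Hence $\Gamma S_0^{-1}\bar z=0$. The last term is therefore $O(\|\Theta\|\,|\bar z|^2)=O(1)$, which proves Eq. (10).

**Some colours.** Put $\delta=|J|/D$. Let $v$ vanish on atoms whose colours are outside $J$. On the remaining atoms of type $k$, let it equal the minimizer in Eq. (5) for $t=\tau_k$.

Since $\Pi_1v=v$, we have $(I-\Pi)v=\Pi_0v$. Also $|\Pi_0v|^2=\delta|v|^2$. Eq. (9) now gives

$$
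v^\top Sv\le(\mu+\theta+\lambda\delta)|v|^2+O(1).
$$

Let $S_J$ be the principal submatrix on the atoms with colours in $J$. Apply the upper bound of Lemma 2 to $S_J$, and bound $\min\mathcal F$ by its value at the restriction of $v$. By Eq. (5),

$$
\ln P_J\le N_JB+\tfrac12(\theta+\lambda\delta)|v|^2-\tfrac12\ln\det S_J+O(1). \tag{13}
$$

It remains to bound the determinant. For $x\ge\mu$, we have $-\ln x\le1-x+(x-1)^2/(2\mu^2)$. Since $S_J$ has unit diagonal, summing over its eigenvalues gives

$$
-\ln\det S_J\le\frac{\|S_J-I\|_F^2}{2\mu^2}.
$$

For two distinct types, exactly $n\delta^2$ blocks have both of those atoms coloured in $J$. Thus $\|(S_0)_J-I\|_F^2\le s^2n\delta^2=s\delta N_J$. With Eq. (12), this yields

$$
\|S_J-I\|_F^2\le2s\delta N_J+O(1).
$$

Finally, $|v|^2/N_J$ is bounded in terms of $\mu$ and $\tau$. Substituting into Eq. (13) proves Eq. (11). ∎

**Lemma 5 (Rational atoms).** *For large $n$, there is a rational matrix $Q$ with $S=QQ^\top$. If $s=r=2$ and $\epsilon\le1/18$, each column of $Q$ can be taken to have at most two nonzero entries.*

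*Proof.* Gaussian elimination writes $S=\sum_jc_jg_jg_j^\top$ with rational vectors $g_j$ and rational $c_j\ge0$. Each $c_j$ is a sum of four rational squares, so each term supplies four columns of $Q$.

In the special case, the absolute row sums of $K$ are at most $2\epsilon$, and those of $I-\Pi$ are at most $3$. Hence $\sum_{j\ne i}|S_{ij}|\le18\epsilon\le1$. We can then use the decomposition

$$
S=\sum_{i<j}|S_{ij}|\,(e_i\pm e_j)(e_i\pm e_j)^\top+\sum_i\Big(1-\sum_{j\ne i}|S_{ij}|\Big)e_ie_i^\top,
$$

where each sign is that of $S_{ij}$. ∎

The rows $q_i$ of $Q$ are unit vectors. At $b=0$ and $\sigma=1$, the atoms $q_i\cdot y\ge\tau_{\mathrm{type}(i)}$ realize the cluster exactly.

## Supplementary Note 4: The Reduction

This note joins many clusters through one xBDD. Every hardness statement in the main text follows from the next proposition.

**Proposition 1 (Gap).** *Fix an admissible $s\times s$ matrix $R$, a vector $\tau\in\mathbb Q^s$ and $\eta>0$. Define $A$ and $B$ by Eq. (8). There is a polynomial-time map from 3SAT formulas to admissible instances such that:*

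1. *satisfiable formulas give $P\ge e^{(A-\eta)N}$;*
2. *unsatisfiable formulas give $P\le e^{(B+\eta)N}$;*
3. *every threshold is an entry of $\tau$, and $\mathrm{COP}[f]=\prod_kf(\tau_k)^{N/s}$ for every $f$;*
4. *the width is bounded, and $\Sigma$ is block diagonal with blocks of bounded size.*

*If $s=r=2$ and $\epsilon\le1/18$, each real variable occurs in at most two atoms.*

*Proof.* **Parameters.** Move $R$ slightly towards $I$ and round its off-diagonal entries. This makes $R$ rational, with spectrum in $(\mu,\lambda)$, and changes $A$ by at most $\eta/2$. Call the new value $A'$.

Take $C$ from Lemma 4. Choose $\theta$ and $\zeta$ so that $C\theta\le\eta/3$ and $C\zeta\le\eta/3$, with $\theta$ small enough for Note 3. Take a Label Cover instance with soundness $\zeta$ and parameters $D,d,L$. The cluster parameter $n$ is a large constant, chosen last.

**Instance.** For every pair $(w,z)\in W\times[L]$, create a cluster on its own real variables, using Lemma 5. Identify its $D$ colours with the $D$ edges at $w$. For an edge $e=(u,w)$, let $c_{e,z}$ be the conjunction of the atoms of colour $e$ in cluster $(w,z)$.

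For every $u\in U$, create $d$ propositional variables that encode a label $x_u$. Set $a=0$, $b=0$, $\sigma=1$ and

$$
c=\bigwedge_{u\in U}\ \bigwedge_{e\ni u}\ \bigwedge_{z\in[L]}\big(\pi_e(x_u)=z\ \to\ c_{e,z}\big).
$$

Each atom belongs to exactly one edge, and thus to one vertex $u$. The xBDD handles the vertices of $U$ in turn. It reads and stores $x_u$, tests the required atoms of $u$ in a fixed order, and then forgets $x_u$. Its width is $O(2^d)$ and its size is $O(|E|)$.

Each labelling $x$ of $U$ gives one accepting path. That path tests $N=|E|sn/D$ atoms, all positively, with equally many of each type. No path tests more. This proves items 3 and 4. Admissibility follows from Lemma 4, and the occurrence bound from Lemma 5.

Let $J(w,z)$ be the set of edges $e=(u,w)$ with $\pi_e(x_u)=z$. Since the clusters are independent,

$$
P=\mathbb E_x\prod_{w,z}P_{J(w,z)}, \tag{14}
$$

where $x$ is uniform and $P_\emptyset=1$. Below, the constants in $O(|E|)$ do not depend on $n$. Since $|E|=ND/(sn)$, we can choose $n$ so that these terms are at most $\eta N/3$.

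**Satisfiable case.** Take a labelling that satisfies every edge. At each $w$, one cluster is used with all its colours, and the others are unused. Keeping only this term of Eq. (14) and applying Eq. (10) gives

$$
\ln P\ge-d|U|\ln2+|W|\big(snA'-O(1)\big)=NA'-O(|E|)\ge(A-\eta)N.
$$

**Unsatisfiable case.** Fix any $x$. Label each $w$ by $z$ with probability $|J(w,z)|/D$. The expected number of satisfied edges is

$$
\sum_{w,z}\frac{|J(w,z)|^2}D\le\zeta|E|.
$$

Also $\sum_{w,z}|J(w,z)|=|E|$, so at most $|E|$ of these sets are nonempty. Summing Eq. (11) over the nonempty sets gives

$$
\ln\prod_{w,z}P_{J(w,z)}\le N(B+C\theta+C\zeta)+O(|E|)\le(B+\eta)N.
$$

This holds for every $x$, so it holds for the average in Eq. (14). ∎

## Supplementary Note 5: Technical Proofs

This note derives the remaining results by choosing $R$ and $\tau$ in Proposition 1.

### Proof of Theorem 2

Take $s=r$, $R=\mu I+\epsilon\mathbf 1\mathbf 1^\top$ and $\tau=t\mathbf 1$. The eigenvalues of $R$ are $\mu$ and $\mu+r\epsilon=\lambda$. All coordinates of $Y$ in Eq. (6) coincide, so

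$$
\mathcal O_R(t\mathbf 1)=h(t)^r. \tag{15}
$$

Thus $e^{AN}=\mathrm{COP}[h]$ and $e^{BN}=\mathrm{COP}[\ell]$. Proposition 1 gives the theorem. ∎

### Proof of Theorem 3

Taking $s=1$ in Eq. (2) shows that $\omega^*(T)>0$. Eqs. (2) and (7), together with Theorem 1, give

$$
\mathrm{COP}[\ell]\le P\le e^{\omega^*(T)N}\,\mathrm{COP}[\ell].
$$

If $\omega>\omega^*(T)$, it suffices to approximate each edge weight from below within the factor $e^{\omega-\omega^*(T)}$ and run the forward pass. A finite table for $\ell$ on $[-T,T]$ provides this accuracy.

If $\omega<\omega^*(T)$, choose $R$ and $\tau$ in Eq. (2) with $A-B>\omega$. By continuity, $\tau$ can be taken rational. Apply Proposition 1 with $2\eta<A-B-\omega$. An approximation within $e^{\omega N}$ then separates the two cases.

For the last statement, we show that $h/\ell$ is nondecreasing. The minimizer $x$ in Eq. (1) is positive, so

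$$
-(\ln\ell)'(t)=\psi(t+x)\ge\psi(t).
$$

Put $\xi=\Phi((\sqrt\epsilon G-t)/\sqrt\mu)$ and $\chi=-\partial_t\ln\xi$. As functions of $G$, the first is increasing and the second is decreasing. Chebyshev's association inequality, under the law weighted by $\xi$, gives

$$
-(\ln h)'(t)=\frac{\mathbb E[\xi^r\chi]}{\mathbb E[\xi^r]}\le\frac{\mathbb E[\xi\chi]}{\mathbb E[\xi]}=\psi(t).
$$

Hence $h/\ell$ is nondecreasing, and Lemma 3 gives $\omega^*(T)\le\ln(h(T)/\ell(T))$. For integer $r$, Eq. (15) at $t=T$ gives equality. ∎

### Proof of Corollary 1

Let $p_\gamma=\prod_kp(\tau_{\gamma,k})$. Fact 1, applied to indicator functions, gives

$$
p_\gamma^{1/\mu}\le\mathcal O_{R_\gamma}(\tau_\gamma)\le p_\gamma^{1/\lambda}.
$$

If the atoms were independent fair coins, path $\gamma$ would have probability at least $2^{-N}w_\gamma$. The numbers $2^{-N}w_\gamma$ therefore sum to at most $1$. Place the remaining mass on the value $0$ and apply Jensen's inequality to Eq. (7). This gives

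$$
\big(2^{-N}\mathrm{COP}[p]\big)^{1/\mu}\le2^{-N}P\le\big(2^{-N}\mathrm{COP}[p]\big)^{1/\lambda},
$$

which is the stated inequality.

For hardness, take $s=\lceil r\rceil$, and let every off-diagonal entry of $R$ equal $(\lambda-1)/(s-1)\le\epsilon$. Then $R$ is admissible and $R\mathbf 1=\lambda\mathbf 1$. Let $\tau=t\mathbf 1$ for a large integer $t$.

Integrating the Gaussian density over $[t,t+1]^s$ gives $A\ge-t^2/(2\lambda)-O(t)$. Taking $x=\epsilon t/\mu$ in Eq. (1), and using $\Phi(-z)\le e^{-z^2/2}$ for $z\ge0$, gives $B\le-t^2/(2\mu)$. By Proposition 1 with $\eta=1$, it is NP-hard to distinguish

$$
\mathcal L\le N\Big(\frac{t^2}{2\lambda}+O(t)\Big)\qquad\text{from}\qquad\mathcal L\ge N\Big(\frac{t^2}{2\mu}-1\Big).
$$

The ratio of these bounds tends to $\lambda/\mu$ as the constant $t$ grows. ∎

### Proof of Corollary 2

Decreasing $\epsilon$ only restricts the class of instances, so assume that $\epsilon\le1/18$ is rational. Apply Theorem 2 with $r=2$ and $t=0$. Since $\ell(0)<1/2<h(0)$, we obtain a constant $\delta>0$ and constraints $c$ for which it is NP-hard to distinguish

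$$
P_c\ge2^{-N}e^{\delta N}\qquad\text{from}\qquad P_c\le2^{-N}e^{-\delta N}.
$$

Let $c_0$ be a conjunction of $N$ atoms $y'_j\ge0$ on fresh variables, so that $P_{c_0}=2^{-N}$ at $b=0$. With $m$ further fresh variables $z_j$, put

$$
c'=\Big(c\wedge\bigwedge_{j\le m}(z_j\ge0)\Big)\ \vee\ \Big(c_0\wedge\bigwedge_{j\le m}\neg(z_j\ge0)\Big).
$$

This constraint satisfies all the restrictions in the corollary. At $b=0$, the derivative of $\ln P_{c'}$ along each $z_j$ is

$$
\sqrt{\frac2\pi}\ \frac{P_c-2^{-N}}{P_c+2^{-N}}.
$$

Its absolute value is at least $\sqrt{2/\pi}\,\tanh(\delta/2)$, and its sign identifies the case.

The rest of $\nabla_b\ln P_{c'}$ is a convex combination of $\nabla_b\ln P_c$ and $\nabla_b\ln P_{c_0}$. For any constraint of probability $P>0$ at $b=0$ and $\sigma=1$, the vector $g=\nabla_b\ln P$ is the mean of $y$ conditioned on the constraint. Jensen's inequality gives

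$$
e^{|g|^2}\le\frac{\mathbb E\,e^{g\cdot y}}P=\frac{e^{|g|^2/2}}P,
$$

so $|g|^2\le2\ln(1/P)$. Theorem 1 gives $P_c\ge\ell(0)^N$. The rest of the gradient therefore has norm $O(\sqrt N)$.

Let $\mathbf e$ be the vector that equals $1$ on the $z_j$ and $0$ elsewhere. Take $m$ to be a sufficiently large constant multiple of $N$. Then $\nabla_bP_{c'}$ is within angle $\eta/2$ of $\mathbf e$ in the first case, and of $-\mathbf e$ in the second. Any vector within angle $\pi/2-\eta$ of this gradient reveals the case through the sign of its inner product with $\mathbf e$. ∎
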